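# On Complete Preferences That Are Almost Qualitative: A Sharp Cube-Root Law for Random Pros and Cons

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fargier, and Bonnefon characterized the bipolar possibility relation, which compares options by their strongest pros and cons. Their theorem uses completeness, some structural conditions, and two qualitative axioms: global negligibility and global closeness preservation. We determine how much of it survives when these two axioms hold only for most options. In our model, each argument belongs to a random option independently with a fixed probability $p\in(0,1)$, and all constants depend on $p$ alone. The original conclusion does not survive: a complete relation can meet all the structural conditions, violate the two axioms with vanishing probability, and stay at a constant distance from every bipolar possibility relation. However, every complete relation that violates the two axioms with probability $\varepsilon$ is within $O(\varepsilon^{1/3})$ of a complete relation that never violates them. If the former is monotone, the latter can be taken to be a bipolar possibility rule with interval-valued importances. The exponent $1/3$ is optimal, even for weak orders that meet all the structural conditions. For complete relations that meet these conditions and have no negative argument, the optimal exponent is $1/2$.

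## 1. Introduction

People who weigh the advantages of an option against its drawbacks often attend only to the strongest of them. Dubois, Fargier, and Bonnefon (2008) gave this behavior an axiomatic foundation. Their two central axioms say that comparisons can be merged: if $A$ beats $B$ and $C$ beats $D$, then $A\cup C$ beats $B\cup D$, and the same holds for weak preference. Under completeness and some structural conditions, only the *bipolar possibility relation* behaves in this way.

The theorem requires the axioms to hold for all quadruples of options. An experiment can only show that they hold for most quadruples. It is therefore natural to ask whether a decision-maker who seldom violates the axioms must usually agree with a qualitative rule. The original proof gives no answer. It builds every comparison from comparisons involving one or two arguments, and these may almost never be sampled.

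In this paper, we answer the question for complete relations, when each argument is present independently with a fixed probability. Let $\varepsilon$ be the probability of a violation. We obtain four results, whose constants do not depend on the number of arguments.

- The bipolar possibility relation cannot be recovered, even if $\varepsilon\to0$ and all the other hypotheses of the theorem hold exactly.
- A complete relation at distance $\delta$ from all complete solutions of the two axioms has $\varepsilon\ge c\delta^3$. For monotone relations, it is enough to consider the solutions in which the importance of each argument is an interval.
- The cube is optimal, even for weak orders satisfying all the other hypotheses of the theorem.
- Under those hypotheses, but without negative arguments, the optimal bound is $\varepsilon\ge c\delta^2$. Thus bipolarity changes the exponent.

Section 2 sets up the model. Section 3 describes the exact solutions that we need and shows that the bipolar possibility relations do not suffice. Section 4 presents the cube-root law, and Section 5 identifies a condition under which it becomes a square-root law. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the appendix.

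## 2. A Framework for Almost Qualitative Decisions

Let $X$ be a finite set of arguments, divided into pros $X^+$ and cons $X^-$. An option is a set $A\subseteq X$, and $A^\pm=A\cap X^\pm$. A relation $\succeq$ on options has strict part $\succ$ and symmetric part $\sim$. It is *complete* if $A\succeq B$ or $B\succeq A$ for all $A,B$. The two qualitative axioms are:

**Global Negligibility (GNEG)** $A\succ B$ and $C\succ D\Rightarrow A\cup C\succ B\cup D$.

**Global Closeness Preservation (GCLO)** $A\succeq B$ and $C\succeq D\Rightarrow A\cup C\succeq B\cup D$.

The arguments that *support* the statement $A\succeq B$, and those that *oppose* it, form the sets
$$U=A^+\cup B^-,\qquad V=A^-\cup B^+.$$
The map $(A,B)\mapsto(U,V)$ is a bijection on pairs of subsets of $X$. We call $\succeq$ *monotone* if $A\succeq B$ is preserved when $U$ grows or $V$ shrinks.

Given importances $\pi:X\to[0,\infty)$, let $\mathrm{OM}(S)=\max_{x\in S}\pi(x)$. Throughout, an empty maximum is $0$. The bipolar possibility relation is
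$$A\succeq^{\mathrm{BiPoss}}B\iff \mathrm{OM}(U)\ge \mathrm{OM}(V).$$

The next definition gathers the remaining hypotheses of Dubois et al., who call such relations simply grounded complete monotonic bipolar set-relations.

**Definition 1.** *Take as pros the arguments $x$ with $\{x\}\succeq\emptyset$. The relation $\succeq$ is* standard *if:*

1. *it is complete, $\succ$ is transitive, and $X^+\succ X^-$;*
2. *it is monotone, and an argument $x$ with $\{x\}\sim\emptyset$ never affects a comparison;*
3. *$A^+\succeq B^+$ and $A^-\succeq B^-$ imply $A\succeq B$;*
4. *it weakly orders the singletons and $\emptyset$, and every weak or strict preference for an option is retained when one of its arguments is replaced by a new one that is at least as good;*
5. *if $x,x'$ have one polarity and $y$ has the other, then $\{x,y\}\sim\emptyset$ and $\{x',y\}\sim\emptyset$ imply $\{x\}\sim\{x'\}$.*

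Theorem 1 of Dubois et al. (2008) states that a standard relation satisfies GNEG and GCLO if and only if it is a bipolar possibility relation.

We now fix $p\in(0,1)$ and put $q=1-p$. A *random option* contains each argument independently with probability $p$. For $p=1/2$, all options are equally likely.

**Definition 2.** *Let $A,B,C,D$ be independent random options. The* violation rate *of $\succeq$ is*
$$\varepsilon(\succeq)=\Pr[\text{GNEG fails at }A,B,C,D]+\Pr[\text{GCLO fails at }A,B,C,D].$$
*The* distance *$d(\succeq,\succeq')$ is the probability that exactly one of $A\succeq B$ and $A\succeq'B$ holds.*

In all statements, $c$ and $C$ denote positive constants that depend only on $p$.

**Example 1** (Ada's flats). *Ada has listed $k$ major assets that a flat may have. She rejects a flat if it is noisy and has none of them. She prefers accepted flats to rejected ones, and is otherwise indifferent.*

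*Ada violates GCLO. A quiet flat without assets is as good as a noisy flat with an asset, but this ceases to be true when the noise is added to both sides. To become qualitative, she must revise comparisons in which just one flat lacks all assets. These have probability of order $q^k$. Yet four random flats reveal a violation only if three of them lack all assets, which has probability of order $q^{3k}$.*

We will see that this gap is the largest possible for a complete relation.

## 3. Qualitative Rules Beyond the Bipolar Possibility Relation

### 3.1 Priority Lists and Interval Rules

Encode a pair $(A,B)$ by the vector $u\in\{0,1\}^{2|X|}$ of indicators of $U$ and $V$. Each argument $x$ has a supporting coordinate $U_x$ and an opposing coordinate $V_x$, which we call *mirrors* of each other. Exchanging $A$ and $B$ exchanges every coordinate with its mirror. A relation becomes a Boolean function $f$, with $f(u)=1$ when $A\succeq B$.

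**Definition 3.** *A* priority list *is a sequence of distinct coordinates, each labelled $0$ or $1$, together with a default value. Its value at $u$ is the label of the first listed coordinate equal to $1$, or the default if there is none. A list is* guarded *if its default is $1$ and every coordinate labelled $0$ is preceded by its mirror, labelled $1$.*

Priority lists are the decision lists of Rivest (1987) whose tests are single positive literals.

**Definition 4.** *An* interval rule *assigns to each argument two numbers $0\le\underline\pi(x)\le\overline\pi(x)$, and sets*
$$A\succeq B\iff\max_{x\in U}\overline\pi(x)\ \ge\ \max_{x\in V}\underline\pi(x).$$

Such a rule expresses a strict preference only when some argument on one side is certainly stronger than all the arguments on the other. It is $\succeq^{\mathrm{BiPoss}}$ when every interval is a point.

**Proposition 1.** *Guarded lists and interval rules are complete and satisfy GNEG and GCLO. A guarded list is an interval rule if its supporting coordinates are labelled $1$ and its opposing coordinates are labelled $0$.*

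### 3.2 The Bipolar Possibility Relation Is Not Stable

One might expect the conditions of Definition 1 to shrink the intervals to points. They do not, once rare violations are allowed.

**Proposition 2.** *There are standard relations $\succeq_n$ with $\varepsilon(\succeq_n)\to0$ such that $d(\succeq_n,\succeq^{\mathrm{BiPoss}})\ge c$ for every choice of importances and polarities in $\succeq^{\mathrm{BiPoss}}$.*

In this construction, the decision-maker distinguishes adjacent levels of importance when comparing single arguments, but not when comparing richer options.

## 4. The Cube-Root Law

### 4.1 The Distance to Priority Lists

For any $f:\{0,1\}^N\to\{0,1\}$, let
$$\varepsilon(f)=\Pr[f(u)=f(v)\ne f(u\vee v)],$$
where all coordinates of $u$ and $v$ are independent and equal to $1$ with probability $p$. If $f$ encodes a complete relation, then $f(u)=0$ means $B\succ A$, and so $\varepsilon(f)=\varepsilon(\succeq)$. Our first theorem makes no assumption on $f$.

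**Theorem 1.** *For every $N$ and every $f:\{0,1\}^N\to\{0,1\}$, there is a priority list $\ell$ with*
$$\Pr[f(u)\ne\ell(u)]\le C\sqrt{\varepsilon(f)}.$$

The proof finds a coordinate whose presence nearly determines $f$, lists it, sets it to $0$, and repeats. The main difficulty is to find such a coordinate when one value of $f$ is rare, and we do so with an entropy inequality. The errors made at different steps are charged to disjoint sets of violations, so they do not accumulate.

### 4.2 Restoring Completeness

The list given by Theorem 1 need not be complete, or even reflexive, as a relation. Requiring completeness changes the rate.

**Theorem 2.** *For every complete relation $\succeq$, there is a guarded list $\succeq'$ with*
$$d(\succeq,\succeq')\le C\,\varepsilon(\succeq)^{1/3}.$$
*In particular, $\succeq'$ is complete and satisfies GNEG and GCLO. If $\succeq$ is monotone, then $\succeq'$ can be taken to be an interval rule.*

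Dubois et al. observe that $\succeq^{\mathrm{BiPoss}}$ is indecisive, because a strong argument shared by both options drowns all the others. Theorem 2 shows that tolerating a few violations cannot cure this.

**Corollary 1.** *For every complete relation and independent random options $A,B$,*
$$\Pr[A\sim B]\ge\frac{p}{2-p}-C\,\varepsilon(\succeq)^{1/3}.$$
*The term $p/(2-p)$ cannot be replaced by a larger constant.*

### 4.3 The Exponent Cannot Be Improved

Ada's relation is not standard. It can be made standard by adding minor pros and cons that affect it only on very unlikely options.

**Theorem 3.** *There are transitive standard relations $\succeq_k$ with $0<\varepsilon(\succeq_k)\to0$ such that*
$$d(\succeq_k,\succeq')\ge c\,\varepsilon(\succeq_k)^{1/3}$$
*for every reflexive relation $\succeq'$ satisfying GCLO.*

So the exponent in Theorem 2 stays the same if we assume transitivity and all of Definition 1, and ask the approximating relation only to be reflexive and to satisfy GCLO.

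## 5. The Role of a Common Scale

The fourth condition of Definition 1 replaces an argument by another one in the same option. It does not allow a pro of one option to be replaced by a stronger con of the other. The following property does.

**Definition 5.** *A relation is* commensurate *if the arguments can be linearly ordered by strength so that $A\succeq B$ is preserved by two operations: replacing an element of $U$ by a stronger argument outside $U$, and replacing an element of $V$ by a weaker argument outside $V$.*

**Theorem 4.** *Every complete, monotone and commensurate relation $\succeq$ is within distance $C\sqrt{\varepsilon(\succeq)}$ of an interval rule. This applies to every standard relation without cons.*

**Proposition 3.** *There are transitive standard relations $\succeq_k$ without cons, with $0<\varepsilon(\succeq_k)\to0$, that are at distance at least $c\sqrt{\varepsilon(\succeq_k)}$ from every relation satisfying GCLO.*

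Since all priority lists satisfy GCLO, the exponents of Theorems 1 and 4 are both optimal. In summary, the optimal exponent for the distance from standard relations to interval rules is $1/2$ with pros only, and $1/3$ with pros and cons.

## 6. Related Works

We know of no earlier quantitative version of the theorem of Dubois et al. (2008). The exact case of Theorem 1 is known: up to complementing the variables, it is the description of double Horn functions by Eiter, Ibaraki, and Makino (1998). Interval rules combine $\succeq^{\mathrm{BiPoss}}$ with the interval orders of Fishburn (1970). Decision lists have also been studied in property testing, by means of other tests (Bshouty, 2019; Chen, Fei, & Patel, 2024).

Our question is modelled on the quantitative versions of Arrow's theorem due to Kalai (2002), Mossel (2012), and Keller (2012). Keller's tight bound is also cubic, although it concerns different axioms. Like him, we combine a coarse stability statement with a sharp local analysis.

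The closest technical work concerns approximate polymorphisms. Improving on Nehama (2013), Filmus, Lifshitz, Minzer, and Mossel (2020) proved dimension-free stability for the equation $f(u\wedge v)=f(u)\wedge f(v)$. Up to duality, our condition is weaker, since it says nothing when $f(u)\ne f(v)$.

Alekseev and Filmus (2025), extending Chase, Filmus, Minzer, Mossel, and Saurabh (2022), treat arbitrary Boolean predicates imposed on both inputs and outputs, with a tower-type dependence. They also note an extension to different input and output predicates. It applies to the four-place consequence of our condition that appears in Lemma 4, and we prove that lemma by their method. This route yields several separate approximating functions, and gives neither a power law nor completeness. The random restriction in Lemma 5 also comes from this line of work.

Two further ideas are borrowed. Lemma 1 is the eigenvalue bound used for intersecting families by Friedgut (2008). Lemma 3 studies the entropy of the union of two independent samples, one coordinate at a time, as Gilmer (2022) did for union-closed families.

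## 7. Conclusion

We have determined how far the characterization of the bipolar possibility relation extends to complete relations that obey its two qualitative axioms on most random options. Point-valued importances no longer suffice, while interval-valued importances do. The error is at most of the order of the cube root of the violation rate, and this is optimal. For standard relations, the loss from a square root to a cube root requires both polarities, and it disappears under commensurateness.

Our results assume independent arguments and a fixed $p$. The constants come from a regularity lemma and are far too large for experimental use. Their true dependence on $p$ remains open, as does the case of incomplete relations.

## Appendix A. Proofs

Unless stated otherwise, $u$ and $v$ are independent with the product law $\mu$ of parameter $p$, and $z=u\vee v$. Thus $z$ has the product law $\mu'$ of parameter $p'=1-q^2$. A *violation* is the event $f(u)=f(v)\ne f(z)$. We write $\Pr[f=s]$ for $\Pr[f(u)=s]$, and put
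$$m(f)=\min_{s\in\{0,1\}}\Pr[f=s],\qquad \eta=p/4.$$
For nonconstant $f$, coordinate $i$ *vetoes* the value $s$ if
$$\Pr[f=s\mid u_i=1]\le\eta\Pr[f=s].$$

*Proposition 1.* The first listed coordinate equal to $1$ in $u\vee v$ is also the first one in $u$ or in $v$. If there is none, all three vectors receive the default. Hence a list has no violation.

Suppose that a guarded list gives $0$ to both $(A,B)$ and $(B,A)$. Take the earlier of the two deciding coordinates. Its mirror is listed earlier still, and equals $1$ for the other pair. This is a contradiction, so the list is complete.

If an interval rule rejected both $A\succeq B$ and $B\succeq A$, we would have
$$\max_V\underline\pi>\max_U\overline\pi\ge\max_U\underline\pi>\max_V\overline\pi,$$
which is impossible. Both the defining inequality and its negation are preserved under unions, which gives GCLO and GNEG.

For the last claim, give the $j$th of $K$ listed coordinates the value $K+1-j$, and give unlisted coordinates the value $0$. Let $\overline\pi(x)$ and $\underline\pi(x)$ be the values of $U_x$ and $V_x$. Guardedness gives $\underline\pi\le\overline\pi$, and the resulting rule equals the list. $\square$

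*Proposition 2.* Let $X$ consist of pros: $x$ of importance $3$, $y$ of importance $2$, and a set $W$ of $n\ge2$ arguments of importance $1$. Define
$$A\succeq_nB\iff \mathrm{OM}(A)+\mathbf 1_{|A|\ge2}\ge\mathrm{OM}(B).$$
This relation is complete. We have $B\succ_nA$ exactly when $\mathrm{OM}(B)>\mathrm{OM}(A)+\mathbf 1_{|A|\ge2}$, so $\succ_n$ is transitive. Nonempty sets beat $\emptyset$, and singletons are ranked by importance. Adding or strengthening an argument decreases neither $\mathrm{OM}$ nor the cardinality. Conditions 3 and 5 are trivial without cons. So the relation is standard.

On sets of size at least two, the rule is $\mathrm{OM}(A)+1\ge\mathrm{OM}(B)$. This inequality and its negation are preserved under unions. Hence $\varepsilon(\succeq_n)\to0$.

For $A,B\subseteq W$ with $|A|\ge2$, we have
$$A\succeq_nB,\qquad A\not\succeq_nB\cup\{x\},\qquad A\cup\{y\}\succeq_nB\cup\{x\},\qquad A\succeq_nB\cup\{y\}.$$
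Consider a bipolar possibility relation with arbitrary polarities and importances $\pi'$, and let $U$ be its supporting set for $(A,B)$. If it agrees with the first two statements, then $x$ is a pro and $\pi'(x)>\max_U\pi'$. If it also agrees with the third, then $y$ is a pro and $\pi'(y)\ge\pi'(x)$. It then disagrees with the fourth.

Each pattern of membership of $x,y$ in two random options has probability at least $(pq)^4$. Summing over $A,B\subseteq W$ gives a distance of at least $p^2(pq)^4$. $\square$

The proof of Theorem 1 uses six lemmas.

**Lemma 1.** *For $s\in\{0,1\}$, $\ \Pr[f(z)=s]\le\frac2p\left(\Pr[f=s]^2+\varepsilon(f)\right)$.*

*Proof.* Condition on $z$. The pairs $(u_i,v_i)$ are independent, and each is exchangeable. They are constant where $z_i=0$. Where $z_i=1$, the transition matrix from $u_i$ to $v_i$ is
$$\begin{pmatrix}0&1\\q&p\end{pmatrix},$$
with eigenvalues $1$ and $-q$. The transition operator from $u$ to $v$ is therefore self-adjoint, with eigenvalues of the form $(-q)^j\ge-q$. Applying it to $(-1)^f$ gives
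$$\Pr[f(u)=f(v)\mid z]\ge(1-q)/2=p/2.$$
Consequently,
$$\tfrac p2\Pr[f(z)=s]\le\Pr[f(u)=f(v),\ f(z)=s]\le\Pr[f=s]^2+\varepsilon(f).\qquad\square$$

**Lemma 2.** *Let $C_1=4/(p^2q)$. If $i$ vetoes $s$, then*
$$m(f)\,\Pr[f=s,\ u_i=1]\le C_1\Pr[\text{violation},\ z_i=1].$$

*Proof.* Let $f_0,f_1$ be the restrictions of $f$ to $u_i=0$ and $u_i=1$. Put $a=\Pr[f_1=s]$ and $b=\Pr[f_0=s]$. Since $\Pr[f=s]=pa+qb$, the veto implies $b\ge\Pr[f=s]\ge m(f)$ and $a\le\eta b$.

On the remaining coordinates, let $\varepsilon'=\Pr[f_1(u)=f_0(v)\ne f_1(z)]$. Then
$$\Pr[\text{violation},\ z_i=1]=p^2\varepsilon(f_1)+2pq\,\varepsilon'.$$
Lemma 1, applied to $f_1$, gives
$$ab\le\varepsilon'+\Pr[f_1(z)=s]\le\varepsilon'+\tfrac2p\,a^2+\tfrac2p\,\varepsilon(f_1).$$
Since $\frac2pa^2\le ab/2$, we obtain
$$m(f)\,pa\le pab\le2p\,\varepsilon'+4\varepsilon(f_1)\le C_1\bigl(p^2\varepsilon(f_1)+2pq\,\varepsilon'\bigr).\qquad\square$$

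**Lemma 3.** *Let $\kappa=2p^3q\eta^2$ and $m_0=(p/8)^{2/\kappa}$. If $f$ is nonconstant, has no veto, and satisfies $\varepsilon(f)\le\frac\kappa4m(f)^2$, then $m(f)\ge m_0$.*

*Proof.* Write $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms, and $\mathrm{kl}(a,b)$ for its value on two Bernoulli laws. We first show that, for $\alpha,\beta\in[0,1]$ and $\gamma=\alpha+\beta-\alpha\beta$,
$$\mathrm{kl}(\gamma,p')\le(1-2pq\beta^2)\,\mathrm{kl}(\alpha,p)+\mathrm{kl}(\beta,p).\tag{1}$$

Equality holds if $\gamma=0$. Otherwise, let $Q$ be the law of two independent bits with means $\alpha,\beta$, conditioned on not both being $0$. Let $Q_0$ be the same law for $\alpha=\beta=p$. By the chain rule,
$$\mathrm{kl}(\alpha,p)+\mathrm{kl}(\beta,p)-\mathrm{kl}(\gamma,p')=\gamma D(Q\|Q_0).$$
Consider the function with values $q,-p,0$ at $(1,1),(0,1),(1,0)$. Its range has length $1$. Its mean is $\beta(\alpha-p)/\gamma$ under $Q$, and $0$ under $Q_0$. Pinsker's inequality therefore gives
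$$\gamma D(Q\|Q_0)\ge2\beta^2(\alpha-p)^2/\gamma\ge2\beta^2(\alpha-p)^2.$$
Together with $\mathrm{kl}(\alpha,p)\le(\alpha-p)^2/(pq)$, this proves (1).

Now choose $s$ with $\Pr[f=s]=m(f)=m$, and put $L=\ln(1/m)$. Draw $\tilde u,\tilde v$ independently from $\mu$ conditioned on $f=s$, and let $P$ be the law of $\tilde u\vee\tilde v$. Define
$$\alpha_i=\Pr[\tilde u_i=1\mid\tilde u_{<i}],\qquad\beta_i=\Pr[\tilde v_i=1\mid\tilde v_{<i}].$$
These two random variables are independent, and
$$\sum_i\mathbb E\,\mathrm{kl}(\alpha_i,p)=\sum_i\mathbb E\,\mathrm{kl}(\beta_i,p)=L.$$
As $i$ does not veto $s$, we have $\mathbb E\beta_i>p\eta$, hence $\mathbb E\beta_i^2\ge p^2\eta^2$. The chain rule, convexity, and (1) yield
$$D(P\|\mu')\le\sum_i\mathbb E\,\mathrm{kl}(\alpha_i+\beta_i-\alpha_i\beta_i,\,p')\le(2-\kappa)L.\tag{2}$$

On the other hand, let $G=f^{-1}(s)$. Then $P(G)\ge1-\varepsilon(f)/m^2\ge1-\kappa/4$, while Lemma 1 gives $\mu'(G)\le4m^2/p$. By data processing,
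$$D(P\|\mu')\ge P(G)\ln\frac1{\mu'(G)}-\ln2\ge(2-\kappa/2)L-\ln(8/p).$$
Comparing with (2), we get $L\le(2/\kappa)\ln(8/p)$. $\square$

The next lemma relies on two known results, which we quote in the form given by Alekseev and Filmus (2025, Theorems 2.3 and 2.4). Let $\hat f(S)$ be the coefficients of $f$ in the orthonormal basis $\prod_{i\in S}\bigl((u_i-p)/\sqrt{pq}\bigr)$. Call $f$ *$(r,\tau)$-regular* if $\sum_{S\ni i,\,|S|\le r}\hat f(S)^2\le\tau$ for every $i$.

**Fact A** (Jones, 2016). *For every integer $r\geq 1$ and all $\tau,\delta>0$, there is $M$ with the following property. Every Boolean function has a set $J$ of at most $M$ coordinates such that fixing them at random, according to $\mu$, leaves an $(r,\tau)$-regular function with probability at least $1-\delta$.*

**Fact B** (Mossel, O'Donnell, & Oleszkiewicz, 2010). *For all $\theta,\delta\in(0,1)$, there are $r$ and $\tau,\xi>0$ with the following property. Independently leave each coordinate free with probability $\theta$, and otherwise fix it to a Bernoulli($p$) value. If a Boolean function is $(r,\tau)$-regular and has mean at least $\delta$, then its restriction has mean at least $\xi$ with probability at least $1-\delta$.*

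**Lemma 4.** *For every $\delta\in(0,1/8]$ there are $M$ and $\varepsilon_0>0$, depending only on $p$ and $\delta$, such that every $f$ with $\varepsilon(f)\le\varepsilon_0$ is within distance $2\delta$ of a Boolean function of at most $M$ coordinates.*

*Proof.* Draw $z$ from $\mu'$. Then draw $(u^1,u^2)$ and $(u^3,u^4)$ independently from the law of $(u,v)$ given $z$. If $f$ takes the values $1,1,0,0$ on these four vectors, one of the two pairs is a violation. So this event has probability at most $2\varepsilon(f)$.

The quadruples $(u_i^1,\dots,u_i^4)$ are independent. Their common law $\nu$ gives positive mass to $1111$ and to its four neighbors. Let $\nu_j$ be the law under which entry $j$ is Bernoulli($p$) and the other entries are $1$. For a small $\theta=\theta(p)>0$, we can write
$$\nu=\theta(\nu_1+\dots+\nu_4)+(1-4\theta)\nu_0,$$
with $\nu_0$ a probability law. Take $r,\tau,\xi$ from Fact B.

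At each coordinate, reveal which component of this mixture is used. Reveal all entries too, except entry $j$ when the component is $\nu_j$ with $j\ge1$. Each entry of $u^j$ stays free with probability $\theta$. Its law is Bernoulli($p$) both overall and when free, hence also when revealed. So each $u^j$ undergoes the restriction of Fact B. Moreover, the four vectors are independent given what has been revealed.

Suppose that $f$ is $(r,\tau)$-regular and $m(f)\ge\delta$. Apply Fact B to $f$ for $u^1,u^2$, and to $1-f$ for $u^3,u^4$. The values $1,1,0,0$ occur with probability at least $(1-4\delta)\xi^4$. Hence
$$\varepsilon(f)\ge\xi^4/4.\tag{3}$$

For a general $f$, take $M$ and $J$ from Fact A, and let $f_y$ be the restriction to $u_J=y$. Conditioning on $u_J=v_J=y$ shows that $\varepsilon(f_y)\le\varepsilon(f)/(pq)^{2M}$. If $\varepsilon_0<(pq)^{2M}\xi^4/4$, then (3) implies that every regular $f_y$ has $m(f_y)<\delta$. Replacing each $f_y$ by its more likely value changes $f$ with probability at most $2\delta$. $\square$

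**Lemma 5.** *There is $c_0=c_0(p)>0$ such that every nonconstant $f$ with $\varepsilon(f)\le c_0m(f)^2$ has a veto.*

*Proof.* Take $c_0\le\kappa/4$. By Lemma 3, we may assume $m(f)\ge m_0$. Put $\delta=p\eta m_0/10$. If $c_0$ is small enough, Lemma 4 gives a function $h$ of a set $J$ of at most $M$ coordinates with $\Pr[f\ne h]\le2\delta$. We also require $c_0<(pq)^{2M}/2$.

Draw $u',v'$ independently from $\mu$ on the coordinates outside $J$. Define three functions on $\{0,1\}^J$:
$$f_1(y)=f(y,u'),\qquad f_2(y)=f(y,v'),\qquad g(y)=f(y,u'\vee v').$$
By Markov's inequality, with probability at least $1/2$ we have
$$\Pr[f_1\ne h]+\Pr[f_2\ne h]\le8\delta.$$
Every pair $(y,y')$ has probability at least $(pq)^{2M}$. So with probability greater than $1/2$,
$$f_1(y)=f_2(y')=s\ \Longrightarrow\ g(y\vee y')=s\qquad\text{for all }y,y',s.\tag{4}$$
Fix $u',v'$ with both properties, and let $H_s=\{y:f_1(y)=f_2(y)=s\}$. Then
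$$\Pr[f(u)=s,\ u_J\notin H_s]\le10\delta=p\eta m_0.\tag{5}$$
In particular, $H_0$ and $H_1$ are nonempty.

We claim that $g$ equals $s$ on every join of one or more members of $H_s$. For one member, use (4) with $y=y'$. For the induction step, suppose that $g(y)=s$ and $y'\in H_s$. By (4), the values $f_1(y)$ and $f_2(y)$ are not both $1-s$. One of them is therefore $s$, and (4), applied to $(y,y')$ or to $(y',y)$, gives $g(y\vee y')=s$.

It follows that the join of $H_0$ differs from the join of $H_1$. Hence, for some $s$ and some $i\in J$, every $y\in H_s$ has $y_i=0$. By (5),
$$\Pr[f=s,\ u_i=1]\le p\eta m_0\le p\eta\Pr[f=s].$$
So $i$ vetoes $s$. $\square$

We now describe the *listing procedure* with threshold $t>0$. At step $k\ge1$, let $f^{(k)}$ be $f$ with the previously listed coordinates $i_1,\dots,i_{k-1}$ set to $0$, and let $w_k=q^{k-1}$.

- If $w_km(f^{(k)})\le t$, stop, and take a most likely value of $f^{(k)}$ as the default.
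- Otherwise, choose a coordinate $i_k$ that vetoes some value $1-s_k$ of $f^{(k)}$, and list it with label $s_k$.

Let $E_k$ be the set of vectors whose first listed coordinate equal to $1$ is $i_k$. Let $E_\infty$ be the set of vectors that vanish on the whole list.

**Lemma 6.** *If $\varepsilon(f)\le c_0t^2$, the procedure can always proceed until it stops, whichever vetoes are chosen. Moreover,*
$$\sum_k\Pr[u\in E_k,\ f\ne s_k]\le C_1\varepsilon(f)/t,\qquad\Pr[u\in E_\infty,\ f\ne\text{default}]\le t.$$

*Proof.* Both $u$ and $v$ vanish on $i_1,\dots,i_{k-1}$ with probability $w_k^2$. If the procedure does not stop at step $k$, then
$$\varepsilon(f^{(k)})\le\varepsilon(f)/w_k^2\le c_0m(f^{(k)})^2,$$
so Lemma 5 provides a veto. The procedure stops at the latest when no coordinate remains.

Let $\varepsilon_k=\Pr[\text{violation},\ z\in E_k]$. Lemma 2, applied to $f^{(k)}$, gives
$$\Pr[u\in E_k,\ f\ne s_k]\le w_k\,\frac{C_1\varepsilon_k/w_k^2}{m(f^{(k)})}\le\frac{C_1\varepsilon_k}{t}.$$
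The sets $E_k$ are disjoint, so $\sum_k\varepsilon_k\le\varepsilon(f)$. This proves the first inequality. The second is the stopping rule. $\square$

*Theorem 1.* Apply Lemma 6 with $t=\sqrt{\varepsilon(f)/c_0}$. If $\varepsilon(f)=0$, take $t$ arbitrarily small instead; this suffices because there are finitely many lists. The same remark covers a zero violation rate in the proofs below. $\square$

From now on, $f$ encodes a complete relation and $\varepsilon=\varepsilon(f)$. If an event $Z$ is invariant under exchanging $A$ and $B$, completeness implies
$$\Pr[Z,\ f=1]\ge\tfrac12\Pr[Z].\tag{6}$$
Call step $k$ *unguarded* if $s_k=0$ and the mirror of $i_k$ has not already been listed with label $1$.

**Lemma 7.** *Suppose that $\varepsilon\le c_0t^2$ and that no step is unguarded. Then $f$ is within distance $C_1\varepsilon/t+3t$ of a guarded list. If the relation is monotone, this list is an interval rule.*

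*Proof.* If the default is $1$, the list is already guarded. Otherwise, append all unlisted mirrors of listed coordinates, label them $0$, and change the default to $1$. Each appended coordinate is the mirror of one labelled $1$, so the new list is guarded.

Its value changes only on the event $Z$ that all the originally listed coordinates and their mirrors vanish. This event is invariant and contained in $E_\infty$. By (6) and Lemma 6, $\Pr[Z]\le2t$. The distance bound follows.

A nonconstant function that is nondecreasing in a coordinate cannot have the value $1$ vetoed by that coordinate. Likewise, a coordinate in which it is nonincreasing cannot veto $0$. In the monotone case, supporting coordinates are therefore labelled $1$ and opposing coordinates are labelled $0$. This remains true after appending, and Proposition 1 applies. $\square$

*Theorem 2.* Choose $\Lambda>\max(c_0^{-3/2},\,2C_1/p^2)$ and put $t=(\Lambda\varepsilon)^{1/3}$. Since $\varepsilon\le1$, we have $\varepsilon\le c_0t^2$.

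Suppose that $k$ is the first unguarded step. The mirror of $i_k$ has not been listed at all, since listing it with label $0$ would have been an earlier unguarded step. Let $Z$ be the event that $i_1,\dots,i_{k-1}$ and their mirrors are $0$, while $i_k$ and its mirror are $1$. This event is invariant and contained in $E_k$. As the procedure did not stop, $w_k>t$, and so
$$\Pr[Z]\ge p^2w_k^2>p^2t^2.$$
By (6) and Lemma 6,
$$p^2t^2/2\le\Pr[u\in E_k,\ f=1]\le C_1\varepsilon/t.$$
This contradicts the choice of $\Lambda$. Hence no step is unguarded, and Lemma 7 gives the theorem. $\square$

*Corollary 1.* In a guarded list, order the arguments by their first appearance. The first listed coordinate of each argument has label $1$. If no listed argument belongs to $A\cup B$, the options are tied. Otherwise, the first one that does belongs to both options with conditional probability $p^2/(1-q^2)=p/(2-p)$, and then they are tied again.

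The tie probabilities of two relations differ by at most twice their distance, so Theorem 2 gives the bound. For $\succeq^{\mathrm{BiPoss}}$ with distinct positive importances, a tie occurs only if $A\cup B$ is empty or its strongest argument is shared. The probability of this tends to $p/(2-p)$ as $|X|$ grows. $\square$

*Theorem 3.* Let $k\ge1$. The pros are a set $K$ of $k$ arguments of importance $2$, and $3k$ arguments of importance $1$. The cons are one argument $x$ of importance $2$, and $3k$ arguments of importance $1$. Let $\succeq_k$ rank options by the following score.

| | $\mathrm{OM}(A^-)=0$ | $\mathrm{OM}(A^-)=1$ | $\mathrm{OM}(A^-)=2$ |
|---|---|---|---|
| $\mathrm{OM}(A^+)=0$ | 2 | 1 | 0 |
| $\mathrm{OM}(A^+)=1$ | 4 | 3 | 1 |
| $\mathrm{OM}(A^+)=2$ | 5 | 3 | 3 |

**The relation is standard.** It is a weak order. Every pro beats $\emptyset$, every con loses to it, and $X^+\succ_kX^-$. The score is nondecreasing in $\mathrm{OM}(A^+)$ and nonincreasing in $\mathrm{OM}(A^-)$, which gives conditions 2 and 4. The first row and the first column are strictly monotone. So the premises of condition 3 imply $\mathrm{OM}(A^+)\ge\mathrm{OM}(B^+)$ and $\mathrm{OM}(A^-)\le\mathrm{OM}(B^-)$, and its conclusion follows. Condition 5 is vacuous, since only $\emptyset$ has score $2$.

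**Violations are rare.** Call an option *typical* if it contains a pro and a con of importance $1$. Four random options are all typical except with probability at most $8q^{3k}$. Call a typical option *rejected* if it contains $x$ and misses $K$. Rejected options have score $1$, and all other typical options have score $3$.

A union of two rejected options is rejected. Conversely, if a union of two typical options is rejected, then both miss $K$ and at least one is rejected. Hence GNEG holds on typical options.

If GCLO fails at typical $A,B,C,D$, then $A\cup C$ is rejected. So $A$ and $C$ miss $K$, and one of them is rejected. As $A\succeq_kB$ and $C\succeq_kD$, one of $B,D$ is rejected too, and thus misses $K$. This has probability at most $2q^{3k}$. Counting the atypical quadruples once for each axiom, we get
$$\varepsilon(\succeq_k)\le18q^{3k}.$$

**Every repair is large.** Let $A$ be typical and miss $K\cup\{x\}$. Let $B$ be typical, contain $x$, and meet $K$. Then
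$$A\succeq_kB,\qquad A\cup\{x\}\not\succeq_kB.$$
A reflexive relation $\succeq'$ satisfying GCLO cannot agree with both statements, since $A\succeq'B$ and $\{x\}\succeq'\{x\}$ imply $A\cup\{x\}\succeq'B$. Different choices of $(A,B)$ involve different comparisons. Therefore
$$d(\succeq_k,\succeq')\ge\min(p,q)\,q^k\cdot p(1-q^k)\cdot(1-q^{3k})^4\ge p^7q^{k+1}.$$
In particular, $\succeq_k$ itself violates GCLO, so $\varepsilon(\succeq_k)>0$. The two displayed bounds prove the theorem. $\square$

*Theorem 4.* Run the listing procedure with $t=\sqrt{\varepsilon/c_0}$. By monotony, supporting coordinates can veto only $0$, and opposing coordinates only $1$.

If $U_x,U_y$ are unlisted and $y$ is stronger than $x$, commensurateness gives
$$\Pr[f^{(k)}=0\mid U_y=1]\le\Pr[f^{(k)}=0\mid U_x=1].$$
So if $U_x$ has a veto, then so has $U_y$. The same argument applies to opposing coordinates. We can thus always choose the strongest unlisted coordinate of one of the two kinds.

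Suppose that the first unguarded step $k$ lists $V_x$. The opposing coordinates listed earlier are exactly those of the arguments stronger than $x$. Their mirrors have been listed, because no earlier step was unguarded. The coordinate $U_x$ has not been listed, so neither has any weaker supporting coordinate. The set of previously listed coordinates is therefore closed under taking mirrors.

It follows that $f^{(k)}$ itself encodes a complete relation. Applying (6) to the event $U_x=V_x=1$ gives
$$\Pr[f^{(k)}=1\mid V_x=1]\ge p/2>\eta,$$
which contradicts the veto. Hence no step is unguarded, and Lemma 7 gives the bound.

Finally, consider a standard relation without cons. Then $U=A$ and $V=B$. Order the arguments by any linear order refining the ranking of the singletons. Condition 4 for weak preference shows that the first operation of Definition 5 preserves $A\succeq B$. For the second, let $B'$ be obtained by weakening an argument of $B$. If $A\not\succeq B'$, then $B'\succ A$, and condition 4 gives $B\succ A$. So the relation is commensurate. $\square$

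*Proposition 3.* Let $X=K\cup\{y_1,y_2\}$ consist of pros, with $|K|=k\ge1$. Give $A$ the score $3$ if it meets $K$, and the score $|A|$ otherwise. Nonempty sets beat $\emptyset$, and adding or strengthening an argument never lowers the score. So the resulting weak order is standard.

Suppose that $A\cup B\cup C\cup D$ meets $K$. The premises of GCLO then force $A\cup C$ to meet $K$. Those of GNEG also force $B\cup D$ to miss $K$. Both axioms therefore hold, and $\varepsilon(\succeq_k)\le2q^{4k}$.

On the other hand,
$$\{y_1\}\succeq_k\{y_1\},\qquad\{y_1\}\succeq_k\{y_2\},\qquad\{y_1\}\not\succeq_k\{y_1,y_2\}.$$
Thus $\varepsilon(\succeq_k)>0$, and any relation satisfying GCLO disagrees with $\succeq_k$ on one of these three pairs. Each pair has probability at least $(pq)^4q^{2k}$. $\square$
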